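# THE CANONICAL DECOMPOSITION FROM ALL UNFOLDINGS AT ONCE: SHARP RANK THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

De Lathauwer computes the Canonical Decomposition (CD) of a fourth-order tensor from a linear system attached to one side of one matrix unfolding. We couple both sides of all three unfoldings in a single system of the same order of size. For generic $(n\times n\times n\times n)$ tensors and $n\to\infty$, it has the sharp threshold $\sqrt{2/3}\,n^2$ on the number of terms, whereas the original system cannot pass $n^2/\sqrt2$. For systems of higher fixed degree whose graph has a suitable perfect matching, we prove that the asymptotic threshold is given by a matching polynomial. We apply this to the blind identification of Moving Average (MA) systems with many outputs.

## 1. INTRODUCTION

The CD writes a tensor as a minimal sum of rank-1 terms. In [1], De Lathauwer unfolds a fourth-order tensor into a matrix and solves a linear system expressing that the column space is spanned by rank-1 matrices. For $(n\times n\times n\times n)$ tensors the stated range is about $n^2/\sqrt2$ terms. He also observes that the row space yields further equations, and that the indices may be permuted first. We ask how far the method goes when all this information is used together.

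The method goes back to Cardoso [2] and was developed in [3, 4]. A gap in its generic analysis was found in [5], where the range $(n-1)^2/4$ was proved. The best guarantee known to us for generic factors is $(n-2)^2/2$, from [6]. That paper also shows that the system has spurious solutions beyond $n^2/\sqrt2+1$. Systems of higher degree appear in [5, 7, 8]. They were analysed in [9] for subspaces containing no rank-1 matrix, and [6] leaves open the case needed for the CD. Results for random factors, such as [10], depend on the distribution and do not cover generic factors.

We obtain three results, for generic factors and dimensions that grow proportionally.

(i) If all three unfoldings of an $(I_1\times I_2\times I_3\times I_4)$ tensor have asymptotically more than $R$ rows and columns, one coupled system in $R^2$ unknowns has the threshold $R=\sqrt{2I_1I_2I_3I_4/3}$ on the number $R$ of terms.

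(ii) To a system of any fixed degree we attach a weighted graph. Above the rank singled out by its matching polynomial, the solutions fill a positive fraction of the ambient space, which we compute. Below that rank there are no spurious solutions, provided that the graph has a perfect matching whose edges are pairwise joined.

(iii) For $(n\times n\times n\times n)$ tensors with $(1-\varepsilon)n^2$ terms, a degree of order $1/\varepsilon$ is necessary and sufficient.

The lower bounds concern these linear systems, not arbitrary algorithms. The matching polynomial enters through Shearer's bound [11] and its version for subspaces [12, 13]. Those results do not cover our subspaces, which are spanned by rank-1 matrices, share their factors, and always have $R$ planted solutions.

Section 2 sets up the systems and Section 3 determines their thresholds. Section 4 treats blind identification, and Section 5 concludes. Data are real and exact. A property is generic if it holds outside a proper algebraic subset.

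## 2. THE CD AND ITS UNFOLDINGS

Consider the tensor

$$\mathcal T=\sum_{r=1}^R x_r^1\otimes x_r^2\otimes x_r^3\otimes x_r^4,\qquad x_r^i\in\mathbb R^{I_i},\tag{1}$$

where superscripts label the modes. For a pair $e=\{i,j\}$ put $x_r^e=x_r^i\otimes x_r^j$ and $V_e=\operatorname{span}\{x_r^e\}$. The unfolding $\mathbf T_e$ has its rows indexed by the modes in $e$ and its columns by the other two.

We call $e$ *visible* if $\mathbf T_e$ has rank $R$. Then the $x_r^e$ are independent and $V_e$ is the column space of $\mathbf T_e$. A pair is generically visible if $\mathbf T_e$ has at least $R$ rows and $R$ columns.

Suppose first that all six pairs are visible. Factor $\mathbf T_{12}=\mathbf E\mathbf F^T$, with $R$ columns in each factor. For some nonsingular $\mathbf W$, the $x_r^{12}$ are the columns of $\mathbf{EW}$ and the $x_r^{34}$ are those of $\mathbf F\mathbf W^{-T}$. For an unknown $(R\times R)$ matrix $\mathbf X$, let $\mathcal Z$ be the tensor with unfolding $\mathbf Z_{12}=\mathbf E\mathbf X\mathbf F^T$. We impose

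$$\mathbf Z_e=\mathbf P_e\,\mathbf Z_e\,\mathbf Q_e,\qquad e=\{1,3\},\ \{1,4\},\tag{2}$$

where $\mathbf P_e$ and $\mathbf Q_e$ project orthogonally onto the column and row spaces of $\mathbf T_e$.

Every $\mathbf X=\mathbf W\boldsymbol\Lambda\mathbf W^{-1}$ with $\boldsymbol\Lambda$ diagonal solves (2), because it only rescales the terms of (1). If there are no other solutions, $\mathbf W$ is the eigenvector matrix of a generic solution. System (2) is an unsymmetric counterpart of the system used in [2, 4] for symmetric tensors.

More generally, fix a set $\Gamma$ of pairs and a degree vector $k=(k_1,\dots,k_4)$, with total degree $D=\sum k_i$. Let $G$ be the graph with $k_i$ vertices of mode $i$, in which two vertices are adjacent when their modes form a pair in $\Gamma$. A vertex inherits $I_v$ and $x_r^v$ from its mode, and an edge inherits $V_e$ and $x_r^e$ from its pair. Each vertex is one leg of the tensors in

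$$S_k=\bigotimes_i\operatorname{Sym}^{k_i}\mathbb R^{I_i}\subset\bigotimes_v\mathbb R^{I_v}.$$

Define

$$K_k=S_k\cap\bigcap_{e\text{ edge of }G}\Big(V_e\otimes\bigotimes_{w\notin e}\mathbb R^{I_w}\Big).\tag{3}$$

This space contains the $R$ *planted* tensors $\mathcal Z_r=\bigotimes_v x_r^v$. If the pairs in $\Gamma$ are visible, it can be computed from $\mathcal T$ by linear algebra.

System (2) corresponds to all six pairs and $k=(1,1,1,1)$. The system of [1], in its symmetric unknown, corresponds to $\Gamma=\{\{1,2\}\}$ and $k=(2,2,0,0)$. The next statement is the usual matrix pencil argument [14].

**Theorem 1.** Suppose that the pairs in $\Gamma$ are visible, that $G$ has a perfect matching $e_1,\dots,e_m$ with $m\ge2$, and that $\dim K_k=R$. Then (1) is the unique CD of $\mathcal T$, up to order and scaling. It is obtained from $K_k$ by an eigenvalue decomposition.

*Proof:* The $\mathcal Z_r$ are independent, so they span $K_k$. Contract the legs outside $e_1,e_2$ with generic vectors. In bases of $V_{e_1}$ and $V_{e_2}$, this maps $K_k$ onto the matrices $\mathbf W_1\boldsymbol\Lambda\mathbf W_2^T$ with $\boldsymbol\Lambda$ diagonal. Here the columns of $\mathbf W_a$ represent the $x_r^{e_a}$.

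For two generic such matrices $\mathbf M,\mathbf M'$, the product $\mathbf M\mathbf M'^{-1}$ has distinct eigenvalues and eigenvector matrix $\mathbf W_1$. This gives the $x_r^{e_1}$, and the other factors follow linearly from the corresponding unfolding.

Visibility excludes decompositions with fewer terms. Any decomposition with $R$ terms has the same spaces $V_e$, hence the same $K_k$, hence the same terms. ■

We now introduce the quantity that decides whether $\dim K_k=R$. For edge weights $c_e\ge0$, the matching polynomial [15] is

$$\mu_G(c)=\sum_{M}\prod_{e\in M}(-c_e),$$

summed over all matchings $M$ of $G$, including the empty one. It satisfies

$$\mu_G=\mu_{G-v}-\sum_{u\sim v}c_{uv}\,\mu_{G-u-v},\tag{4}$$

$$\frac{d}{dt}\mu_G(tc)=-\sum_{uv\text{ edge of }G}c_{uv}\,\mu_{G-u-v}(tc).\tag{5}$$

We call $c$ *subcritical* if $\mu_{G'}(c)>0$ for every induced subgraph $G'$. We call it *supercritical* if $tc$ is not subcritical for some $0<t<1$. Put $\mu_G^+(c)=\mu_G(c)$ for subcritical $c$, and $\mu_G^+(c)=0$ otherwise.

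For subcritical weights, (4) shows that the ratios $\varrho(G',v)=\mu_{G'}/\mu_{G'-v}$ obey

$$\varrho(G',v)=1-\sum_{u\sim v}\frac{c_{uv}}{\varrho(G'-v,u)}.\tag{6}$$

By induction, they lie in $(0,1]$ and can only increase when the weights decrease. Hence decreasing the weights preserves subcriticality, and small perturbations of positive weights preserve supercriticality.

Also $\mu_G\le\mu_{G'}$ in the subcritical range. So if all weights are equal, that range ends at the smallest positive root $c_*(G)$ of $\mu_G$, and larger weights are supercritical.

## 3. THE RANK THRESHOLD

We first bound the dimension of (3) when the edges carry unrelated subspaces. We then transfer the bound to the subspaces of a CD. Finally, we show that a single spurious solution would force so many others, at a slightly larger rank, that the bound would be violated.

We use throughout that the $x_r^e$, if independent, define membership of $V_e$ by the vanishing of a wedge product. Intersections such as (3) are therefore kernels of matrices that depend polynomially on the factors. Among configurations with independent generators, their dimension is smallest in the generic case.

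Let $G$ be any graph. Attach a space $H_v$ of dimension $m_v$ to each vertex and an integer $f_e\ge0$ to each edge. Call $U_{uv}\subset H_u\otimes H_v$ *admissible* if it is spanned by rank-1 matrices and has codimension at most $f_{uv}$. Let $\nu(G)$ be the minimum, over admissible choices, of

$$\dim\bigcap_e\Big(U_e\otimes\bigotimes_{w\notin e}H_w\Big).$$

The minimum is attained when each $U_{uv}$ is spanned by $\max(m_um_v-f_{uv},0)$ generic rank-1 matrices, chosen independently for different edges. The same is true if the intersection is cut with a fixed subspace.

For unrestricted subspaces, the following lemma is a case of the tightness theorem of He, Li, Sun and Zhang [13]. We follow their idea of splitting one tensor factor, and check that only subspaces spanned by rank-1 matrices are needed.

**Lemma 1.** Let all $m_v\to\infty$, with $\liminf f_{uv}/(m_um_v)>c_{uv}\ge0$ on every edge. Then
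$$\limsup\ \nu(G)\Big/\prod_v m_v\le\mu_G^+(c).$$

*Proof:* We use induction on the number of vertices, the empty graph being trivial. If $c$ is not subcritical on some $G-v$, the claim follows from $\nu(G)\le m_v\,\nu(G-v)$. So assume that $c$ is subcritical on every $G-v$. Then $\mu_G^+=\max(\mu_G,0)$.

Fix $v$. For each neighbour $u$ put

$$\gamma_u=\frac{\mu_{G-v}}{\mu_{G-u-v}}\in(0,1],\qquad\theta_u=\frac{c_{uv}}{\gamma_u},$$

and choose $H_u'\subset H_u$ of codimension $\lceil\gamma_um_u\rceil$.

Take a basis of $H_v$. Assign $\lceil\theta_um_v\rceil$ of its vectors to each neighbour $u$ in turn, as long as vectors remain. At most $\max(1-\sum\theta_u,0)\,m_v$ vectors stay unassigned. Let $U_{uv}$ be the sum of the spaces $H_u'\otimes y$, for basis vectors $y$ assigned to $u$, and $H_u\otimes y$, for all other basis vectors. It is spanned by rank-1 matrices. Its codimension is at most $(c_{uv}+o(1))m_um_v$, so it is eventually admissible.

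On the edges of $G-v$ choose generic admissible subspaces, and let $N$ be their intersection. The intersection for $G$ is then a direct sum over the basis vectors $y$. An unassigned $y$ contributes $N$. By induction, $\dim N\le(\mu_{G-v}+o(1))\prod_{w\ne v}m_w$. A vector assigned to $u$ contributes

$$N_u=N\cap\Big(H_u'\otimes\bigotimes_{w\ne u,v}H_w\Big).$$

We claim that $\dim N_u=o(\prod_{w\ne v}m_w)$. If $\gamma_u=1$, then $N_u=0$. Otherwise it suffices to exhibit one admissible choice on $G-v$ with this property, and the choice may depend on $u$.

Write $H_u=H_u'\oplus H_u''$. On each edge $uw$ of $G-v$ take $U_{uw}=U'_{uw}\oplus(H_u''\otimes H_w)$, with $U'_{uw}$ admissible in $H_u'\otimes H_w$. Then $N_u$ is the intersection for $G-v$ with $H_u$ replaced by $H_u'$. This smaller problem satisfies the hypothesis for the weights $c'$ obtained by dividing the weights at $u$ by $1-\gamma_u$. By (4),

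$$\mu_{G-v}(c')=\mu_{G-u-v}(c)-\frac{\mu_{G-u-v}(c)-\mu_{G-v}(c)}{1-\gamma_u}=0 .$$

So $c'$ is not subcritical, and the claim follows by induction.

Adding the contributions gives

$$\limsup\frac{\nu(G)}{\prod m_w}\le\max\Big(1-\sum_u\theta_u,\,0\Big)\mu_{G-v}=\max(\mu_G,0),$$

again by (4). ■

From now on $\Gamma$ and $k$ are fixed, $n\to\infty$, and $I_i/n\to\alpha_i\in(0,\infty)$. Thus $\dim S_k\sim\prod_i I_i^{k_i}/k_i!$ is of order $n^D$. In the next lemma, different pairs may use different numbers of terms from one generic sequence.

**Lemma 2.** For $e=\{i,j\}\in\Gamma$, let $R_e/(I_iI_j)\to1-c_e$ with $0<c_e<1$. Form $K_k$ from $V_e=\operatorname{span}\{x_r^e:r\le R_e\}$, with generic factors. If $c$ is subcritical, then $\limsup\dim K_k/\dim S_k\le\mu_G(c)$. If $c$ is supercritical, then $\dim K_k=o(n^D)$.

*Proof:* We specialize the factors. Take an odd integer $q\sim\sqrt n$. Split $\mathbb R^{I_i}$ into $q$ coordinate blocks $H_i^s$, $s\in\mathbb Z_q$, of dimension $m_i=\lfloor I_i/q\rfloor$, and one remainder block. On $\mathbb Z_q^2$ consider the forms

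$$\lambda_1(z)=z_1,\quad\lambda_2(z)=z_2,\quad\lambda_3(z)=z_1+z_2,\quad\lambda_4(z)=z_1+2z_2.$$

Since $q$ is odd, any two of them define a bijection of $\mathbb Z_q^2$. Assign labels $z(r)\in\mathbb Z_q^2$ to $r=1,2,\dots$ cyclically, and take $x_r^i$ generic in $H_i^{\lambda_i(z(r))}$.

Each block $H_i^s\otimes H_j^{s'}$ now receives the terms of exactly one label. There are at most $\lceil R_e/q^2\rceil$ of them, which is less than $m_im_j$ for large $n$. Hence the generators of $V_e$ are independent, and it suffices to bound $\dim K_k$ for these factors.

Every $V_e$ is the direct sum of its parts in the blocks. The intersection in (3), taken without $S_k$, therefore splits over the maps $s$ that choose a block at each vertex. If $s$ avoids the remainder blocks, it gives each edge $uv$ a label, determined by $s(u)$ and $s(v)$. Call such an $s$ *good* if vertices of the same mode receive distinct blocks and distinct edges receive distinct labels.

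If two distinct edges have the same label, then $s$ at a vertex outside the first edge is determined by its values on that edge. Thus each forbidden coincidence affects a fraction at most $1/q$ of the maps. The remainder blocks have dimension $O(\sqrt n)$. Altogether, the maps that are not good account for a dimension $o(n^D)$.

For a good $s$, different edges use disjoint sets of terms, so their subspaces are independent and generic. That part of the intersection has dimension at most $\nu(G)$, taken with $f_e=m_im_j-\lceil R_e/q^2\rceil$.

An element of $S_k$ is determined by its components at one map from each orbit under permutations of vertices of equal mode. A good orbit has $\prod k_i!$ elements. Consequently

$$\dim K_k\le\frac{q^D}{\prod k_i!}\,\nu(G)+o(n^D).$$

Since $f_e/(m_im_j)\to c_e$, Lemma 1 gives $\limsup\dim K_k/\dim S_k\le\mu_G^+(tc)$ for every $0<t<1$. Both assertions follow. ■

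Call $G$ *linked* if it has a perfect matching $e_1,\dots,e_m$ in which any two edges are joined by an edge of $G$. This holds for every complete multipartite graph with a perfect matching.

For such a matching, $K_k\subset V_{e_1}\otimes\dots\otimes V_{e_m}$. If the generators of each $V_e$ are independent, each $\mathcal Z\in K_k$ has a unique expansion

$$\mathcal Z=\sum_{r_1,\dots,r_m}X(r_1,\dots,r_m)\,x_{r_1}^{e_1}\otimes\dots\otimes x_{r_m}^{e_m}.\tag{7}$$

It is a combination of the planted tensors exactly when $X$ is supported on constant tuples.

**Lemma 3.** Let $G$ be linked, let $\min_v I_v\ge m$, and let $R\le(I_u-m)(I_v-m)$ on every edge $uv$. For generic factors, if $\mathcal Z\in K_k$ is not a combination of the $\mathcal Z_r$, then $X$ is nonzero at a tuple with $m$ distinct entries.

*Proof:* For a set $P$ of at most $m$ indices, let $H_v^P$ be the span of the $x_p^v$, $p\in P$. Generically these vectors are independent, and on every edge $uv$ we have:

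(∗) the $x_r^{uv}$ with $r\notin P$ are independent modulo $H_u^P\otimes\mathbb R^{I_v}+\mathbb R^{I_u}\otimes H_v^P$.

Indeed, they map to generic rank-1 matrices in a quotient of dimension at least $R$. In particular, an element of $V_{uv}$ that lies in this sum is a combination of the $x_p^{uv}$, $p\in P$.

Among the nonconstant tuples in the support of $X$, take one with the largest set $P$ of entries. Suppose that $|P|<m$. Choose a position $a$ whose entry $p$ is repeated, and a position $b$ with an entry $p'\ne p$. Varying only these two positions gives a matrix $Y(r,r')$ with $Y(p,p')\neq0$. The other positions contain at least $|P|-1$ distinct entries. By maximality, $Y(r,r')=0$ whenever $r\ne r'$ both lie outside $P$.

Write $e_a=uv$ and $e_b=u'v'$, where $uu'$ is an edge. Contract (7) on the other matching edges with dual basis functionals, so as to select $Y$. Then contract the legs $v,v'$ with arbitrary functionals $\beta,\beta'$. The constraint on $uu'$ gives

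$$\sum_{r\ne r'}Y(r,r')\,\beta(x_r^v)\,\beta'(x_{r'}^{v'})\;x_r^u\otimes x_{r'}^{u'}\in V_{uu'}.\tag{8}$$

We have dropped the terms with $r=r'$, which lie in $V_{uu'}$.

Fix $p_0\in P$. Let $\beta$ equal 1 on $x_{p_0}^v$ and 0 on the other $x_r^v$ with $r\in P$. Let $\beta'$ vanish on $H_{v'}^P$. Then the sum in (8) equals $x_{p_0}^u\otimes y$, where

$$y=\sum_{r'\notin P}Y(p_0,r')\,\beta'(x_{r'}^{v'})\,x_{r'}^{u'}.$$

Property (∗) on $uu'$ gives $y\in H_{u'}^P$. As this holds for every such $\beta'$, the matrix $\sum_{r'\notin P}Y(p_0,r')\,x_{r'}^{u'v'}$ lies in $H_{u'}^P\otimes\mathbb R^{I_{v'}}+\mathbb R^{I_{u'}}\otimes H_{v'}^P$. Property (∗) on $u'v'$ now gives $Y(p_0,r')=0$ for $r'\notin P$. In the same way, $Y(r,p_0)=0$ for $r\notin P$.

So (8) involves only indices in $P$. Taking $\beta,\beta'$ dual to $x_p^v,x_{p'}^{v'}$ within $P$ gives $x_p^u\otimes x_{p'}^{u'}\in V_{uu'}$. By (∗), this matrix is a combination of the $x_r^u\otimes x_r^{u'}$ with $r\in P$. That is impossible, since $p\ne p'$ and both families of factors are independent. ■

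We can now prove the main result.

**Theorem 2.** Fix $\Gamma$ and $k$. Let $I_i/n\to\alpha_i\in(0,\infty)$ and $R/n^2\to\rho$, where $0<\rho<\alpha_i\alpha_j$ for all $\{i,j\}\in\Gamma$. Put $c_{ij}=1-\rho/(\alpha_i\alpha_j)$.

(a) If $c$ is subcritical, then for generic factors
$$\dim K_k=(\mu_G(c)+o(1))\dim S_k .$$
No factors with $\dim V_e=R$ for all $e\in\Gamma$ give a smaller dimension. In particular, if $D\ge3$ there are spurious solutions for all large $n$.

(b) If $c$ is supercritical and $G$ is linked, then for all large $n$ and generic factors, $\dim K_k=R$.

*Proof:* (a) Lemma 2 gives the upper bound. For the lower bound we add the constraints gradually, as in Fröberg's inequality [16].

For $e=\{i,j\}\in\Gamma$ with $k_i,k_j\geq1$, let $k-e$ be $k$ with $k_i$ and $k_j$ each lowered by one. Its graph is $G-u-v$, for any edge $uv$ of type $e$. Contraction of the legs $u,v$ with a linear form maps $K_k$ into $K_{k-e}$. Suppose that $V_e$ is replaced by a subspace of codimension $d$ in it. By symmetry, the new $K_k$ is the common kernel of $d$ such contractions. Its dimension therefore drops by at most $d\cdot\dim K_{k-e}$.

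For $0\le t\le1$, let $K_k(t)$ be formed from one generic sequence with

$$R_e(t)=I_iI_j-\lfloor t\,(I_iI_j-R)\rfloor .$$

These spaces decrease from $K_k(0)=S_k$ to $K_k(1)=K_k$. The weights $tc$ are subcritical, so Lemma 2 gives

$$\dim K_{k-e}(t)\le(\mu_{G-u-v}(tc)+o(1))\dim S_{k-e}$$

for each fixed $t>0$. For $t=0$ this is trivial. Moreover, $I_iI_j\dim S_{k-e}\sim k_ik_j\dim S_k$, and $G$ has $k_ik_j$ edges of type $e$.

Increase $t$ in $N$ equal steps, changing one pair at a time within each step. This yields

$$\liminf\frac{\dim K_k}{\dim S_k}\ge1-\frac1N\sum_{l=0}^{N-1}\ \sum_{uv\text{ edge of }G}c_{uv}\,\mu_{G-u-v}(lc/N).$$

By (5), the right-hand side tends to $\mu_G(c)$ as $N\to\infty$. The remaining statements follow from semicontinuity and from $R=O(n^2)$.

(b) The planted tensors are independent, so $\dim K_k\geq R$. Suppose that the generic dimension exceeds $R$ for infinitely many $n$, and take such an $n$ large. By Lemma 3, generically some element of $K_k$ has a nonzero coefficient in (7) at a tuple with distinct entries.

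For a fixed tuple, the existence of such an element is decided by the ranks of two matrices that are polynomial in the factors. It is thus generically true or generically false. It must be generically true for at least one tuple. By relabelling the terms, it is generically true for $(R-m+1,\dots,R)$.

Now add $t=\lfloor\eta n^2\rfloor$ further generic terms. Choose $\eta>0$ so small that the limiting weights remain positive and supercritical. Let $K_k^+$ be the space (3) for all $R+t$ terms, and put $B=\{1,\dots,R-m\}$.

For every $m$-subset $Q$ of the other $t+m$ indices, the $R$ terms in $B\cup Q$ are generic. Hence there is a $\mathcal Z_Q\in K_k^+$ whose coefficients involve only indices in $B\cup Q$, and whose coefficient at the increasing tuple of $Q$ is nonzero. For $Q'\ne Q$, the coefficient of $\mathcal Z_{Q'}$ at this tuple is zero, because $Q\not\subset B\cup Q'$.

The $\mathcal Z_Q$ are therefore independent. Since $D=2m$,

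$$\dim K_k^+\ge\binom{t+m}{m}\ge(1-o(1))\,\frac{\eta^m}{m!}\,n^{D}.$$

This contradicts Lemma 2. ■

For system (2) the threshold takes a simple form.

**Theorem 3.** Let $I_i/n\to\alpha_i\in(0,\infty)$ and $R/n^2\to\rho$, where $0<\rho<\alpha_i\alpha_j$ for all six pairs. If
$$3\rho^2<2\,\alpha_1\alpha_2\alpha_3\alpha_4,$$
then for large $n$ and generic factors the solutions of (2) are exactly the matrices $\mathbf W\boldsymbol\Lambda\mathbf W^{-1}$, and they yield the unique CD.

Conversely, for any dimensions and any tensor with six visible pairs, (2) has further solutions if $3R^2-R>2I_1I_2I_3I_4$.

*Proof:* Here $G$ is the complete graph on four vertices, which is linked. Summing over its three perfect matchings $\{e,\bar e\}$ gives

$$\mu_G(c)=\sum(1-c_e)(1-c_{\bar e})-2=\frac{3\rho^2}{\alpha_1\alpha_2\alpha_3\alpha_4}-2<0 .$$

By continuity $c$ is supercritical, so Theorems 2(b) and 1 apply.

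For the converse, $K_k$ is an intersection of three subspaces of dimension $R^2$ in a space of dimension $I_1I_2I_3I_4$. Hence $\dim K_k\ge3R^2-2I_1I_2I_3I_4>R$. ■

**Remark 1.** For $(n\times n\times n\times n)$ tensors all weights equal $1-\rho$. For linked $G$ with $D\geq4$, the threshold on $R/n^2$ is therefore $1-c_*(G)$. The first values are as follows.

| $\Gamma$ | $k$ | $\mu_G(c)$ | threshold |
|---|---|---|---|
| one pair | $(2,2,0,0)$ | $1-4c+2c^2$ | 0.707 |
| six pairs | $(1,1,1,1)$ | $1-6c+3c^2$ | 0.816 |
| one pair | $(3,3,0,0)$ | $1-9c+18c^2-6c^3$ | 0.841 |
| six pairs | $(2,2,1,1)$ | $1-13c+34c^2-10c^3$ | 0.895 |
| one pair | $(4,4,0,0)$ | $1-16c+72c^2-96c^3+24c^4$ | 0.894 |
| six pairs | $(2,2,2,2)$ | $1-24c+156c^2-272c^3+60c^4$ | 0.931 |

The first row is the system of [1], with the asymptotic value conjectured in [6]. Every graph on at most four vertices is a subgraph of the complete one. By monotonicity in the weights, no system (3) of total degree 3 or 4 has a threshold above $\sqrt{2/3}$.

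**Remark 2.** Let $\Delta\geq1$ be the maximal vertex degree of $G$. If $c\le1/(4\Delta)$, induction in (6) shows that all ratios are at least $1/2$. If $c$ is subcritical, (6) gives $0<1-\Delta c$. Hence

$$\frac1{4\Delta}<c_*(G)\le\frac1\Delta ,$$

a weak form of the bounds in [15].

Consider $(n\times n\times n\times n)$ tensors with $R\sim(1-\varepsilon)n^2$, where $0<\varepsilon<1$. For large $n$, every system with $3\le D\le1/(4\varepsilon)$ has spurious solutions. On the other hand, all six pairs with $k=(\ell,\ell,\ell,\ell)$ and $\ell>1/(3\varepsilon)$ generically yield the CD.

**Remark 3.** For one pair and $k=(\ell,\ell,0,0)$, the graph is complete bipartite and

$$\mu_G(c)=\sum_j\binom\ell j^2j!\,(-c)^j=(-c)^\ell\,\ell!\,\mathcal L_\ell(1/c),$$

where $\mathcal L_\ell$ is the Laguerre polynomial. For $\ell\ge2$ the threshold on $R/(I_1I_2)$ is thus $1-1/\xi_\ell$, where $\xi_\ell$ is the largest zero of $\mathcal L_\ell$.

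Modes 3 and 4 enter only through the visibility of $\{1,2\}$. The result therefore also holds for third-order tensors with $I_3\ge R$, the case of Remark 1 in [1].

## 4. THE BLIND IDENTIFICATION PROBLEM

Consider the MA system of [1],

$$Y(\tau)=\sum_{l=0}^{L-1}\mathbf H(l)X(\tau-l)+N(\tau),$$

with $I$ outputs and independent Gaussian noise. The $J$ inputs are stationary, are independent in space and time, and have fourth-order cumulants $\kappa_j\ne0$. Let $h_j(l)$ be column $j$ of $\mathbf H(l)$, and let $h_j$ stack these columns over all $l$. By Eq. (1) of [1], the output cumulants at the extreme lags form the tensor

$$\sum_{j=1}^J\kappa_j\;h_j\otimes h_j(L-1)\otimes h_j(0)\otimes h_j.\tag{9}$$

The number of inputs stated in [1] is asymptotically $LI^2/\sqrt2$.

**Theorem 4.** Fix $L\ge3$ and $\ell\ge2$. Let $I\to\infty$ and $J/((L-2)I^2)\to\rho$, with $0<\rho<1-1/\xi_\ell$. For large $I$ and generic Markov parameters, the $h_j$ are obtained from (9), up to order and scaling, by a system (3) of total degree $2\ell$ and an eigenvalue decomposition.

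*Proof:* Let $w_j$ stack $h_j(1),\dots,h_j(L-2)$, and restrict the first mode of (9) to these entries. The vectors $w_j$, $h_j(L-1)$ and $h_j(0)$ involve disjoint parameters, so they are jointly generic.

For large $I$ we have $J\le(L-2)I^2$. Hence the $w_j\otimes h_j(L-1)$ are independent. So are the $h_j(0)\otimes h_j$, because they contain the $h_j(0)\otimes w_j$ as subvectors. The pair $\{1,2\}$ is therefore visible.

Its weight is $1-\rho>1/\xi_\ell$. Remark 3 and Theorem 1 give the CD of the restricted tensor, whose fourth factors are the $h_j$. ■

For $\ell=3$ this allows about $0.841\,(L-2)I^2$ inputs, which exceeds the figure in [1] once $L\ge13$. For larger $\ell$ the range approaches $(L-2)I^2$. No method that needs this unfolding of (9) to have rank $J$ can pass $LI^2$, its number of rows.

## 5. CONCLUSION

Coupling all unfoldings raises the asymptotic limit of the method of [1] from $n^2/\sqrt2$ to $\sqrt{2/3}\,n^2$ terms, with a linear system of the same order of size. In higher degree, for linked graphs, the limit is determined exactly by a matching polynomial. For tensors with equal dimensions, coming within a fraction $\varepsilon$ of the unfolding size requires a degree of order $1/\varepsilon$.

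The positive results are asymptotic, and we have not estimated the size at which they set in. For a given tensor, the condition $\dim K_k=R$ can be checked directly. Exact thresholds in fixed dimensions, symmetric tensors and the effect of noise are not treated here.
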